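\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\G}{\widehat{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dep}{\operatorname{dep}}

\title{Reconstruction of Well-Separated Ising Models:\\
A Nearly Linear Lower Bound on the Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph of a bounded-degree Markov random field on $n$ nodes can be reconstructed from $O(\log n)$ samples when the interactions satisfy local non-degeneracy conditions. We ask whether it is enough to assume that every edge matters, in the sense that no model of the same kind that lacks the edge comes within total variation distance $\Delta$ of the true distribution. For Gaussian fields this is known to be enough. We show that for Ising models it is not. There are absolute constants $d$ and $\Delta$ such that reconstructing the graph of an Ising model of maximum degree $d$ requires $n/\mathrm{polylog}(n)$ samples in the worst case, even if the model is $\Delta$-separated from all Ising models of any degree and from all binary Markov random fields of degree at most $d$. Since $O(n\log n)$ samples suffice, this determines the sample complexity up to logarithmic factors.

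The hard models have external fields and interactions of both signs whose strength grows with $n$. For each fixed $\eta>0$, strength $O(\log n)$ already forces $n^{1-\eta}$ samples. With unrestricted strength and a separation constant depending on $\eta$, that many samples are needed even to get all but a small constant fraction of the edges right. In contrast, $O(\log n)$ samples suffice at any strength if each edge is separated from all distributions that lack it.
\end{abstract}

\section{Introduction}

Bresler, Mossel and Sly \cite{BMS} proved that logarithmically many independent samples determine the graph of a Markov random field of bounded degree. Their hypotheses are local. Each edge must visibly change a conditional probability, in a configuration of the nearby spins that is not too rare.

Some hypothesis is unavoidable, because an edge cannot be found from few samples if a model without it has almost the same distribution. The most direct way to exclude this is to assume that no such model exists. We then call the true model \emph{separated}. This promise is considered in \cite[Section 1.2]{BMS}, where it is observed that the method of Abbeel, Koller and Ng \cite{AKN} still uses polynomially many samples under it. That observation concerns one method. It leaves open whether sparsity and separation are themselves enough for logarithmic sample complexity.

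There are good reasons to expect that they are. A separated model can be distinguished from any given competitor with a constant number of samples, and a vertex of degree at most $d$ has only about $n^d$ possible neighborhoods. For Gaussian fields the resulting guess of $O(d\log n)$ samples is correct \cite{MVL}. We show that for the Ising model it is too small by an exponential margin.

\subsection{Our Results}

Theorem~\ref{t:lower} is the main result. It shows that separated Ising models of a fixed degree can require $\Omega(n/\log^{18}n)$ samples. The bound is information-theoretic, all spins are observed without noise, and it holds even if the graph is known to be one of two graphs that differ in one edge. Theorem~\ref{t:upper} gives an upper bound of $O(n\log n)$. So under separation alone, finding the graph costs about as much in the worst case as learning the whole distribution in total variation.

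Two further parts of Theorem~\ref{t:lower} give a lower bound of $n^{1-\eta}$ for any fixed $\eta>0$. In the first, all parameters of the model are $O(\log n)$. This order is the smallest possible, since at strength $o(\log n)$ known algorithms use $n^{o(1)}$ samples. In the second, the strength is unrestricted and the separation constant depends on $\eta$, and the estimator is forced to make linearly many errors.

Theorem~\ref{t:local} explains the difference from the Gaussian case. There are two ways to say that an edge $uv$ matters: the distribution may be far from every model of the same family without $uv$, or far from every distribution whatsoever without $uv$. For Gaussian fields these are equivalent. For Ising models the second gives $O(\log n)$ samples, with no bound on the interactions, and the first does not.

The lower bound rests on the following idea. We build an Ising model in which each sample consults one of $N$ memory cells, where $N$ is nearly $n$. The contents of the cells are encoded in couplings that are strong enough to be easily seen, but whose exact values affect only rare events. A cell that stores a short list of outcomes can imitate the effect of one additional edge, while a cell that produces fresh outcomes cannot. The edge therefore matters when many cells are of the second kind. We choose the lengths of the lists so that this cannot be detected until some cell has been consulted many times. Most of the work goes into making \emph{every} edge of the construction necessary, against competitors that may rewire it freely.

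We have not optimized constants. The degree in the construction is large and the separation constant is small.

\subsection{Related Work}

The table shows the dependence of the sample complexity on $n$ when the degree and the constants in the assumption are fixed. In the last two rows the degree is the constant of Theorem~\ref{t:lower}.

\medskip
\begin{center}
\begin{tabular}{|l|l|c|l|}\hline
{\bf Model} & {\bf Assumption} & {\bf Samples} & {\bf Source}\\ \hline\hline
Discrete field & local non-degeneracy & $\Theta(\log n)$ & \cite{BMS}\\ \hline
Gaussian & separated among Gaussians & $O(\log n)$ & \cite{JL,MVL}\\ \hline
Binary field & separated among all distributions & $O(\log n)$ & Theorem~\ref{t:local}\\ \hline
Binary field & separated among degree-$d$ fields & $n^{1+o(1)}$ & Theorems~\ref{t:lower}, \ref{t:upper}\\ \hline
Ising & separated among Ising models & $n^{1+o(1)}$ & Theorems~\ref{t:lower}, \ref{t:upper}\\ \hline
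\end{tabular}
\end{center}
\medskip

The efficient algorithms that followed \cite{BMS} assume an upper bound $\beta$ on the interactions \cite{Bresler,VMLC,KM,HKM}. For Ising models with couplings bounded away from zero, the best of them use $e^{O(d\beta)}\log n$ samples. Santhanam and Wainwright \cite{SW} showed that exponential dependence on $\beta$ is necessary. Their examples are models on different graphs whose distributions are exponentially close. The same is true of the lower bounds for colorings in \cite{BCSV}. Such models are not separated. Our examples show that the exponential dependence remains when near-coincidences of this kind are excluded.

For Gaussian fields, Jog and Loh \cite{JL} related the distance from the nearest model lacking an edge to the conditional mutual information across that edge. Misra, Vuffray and Lokhov \cite{MVL} showed that $O(d\kappa^{-2}\log n)$ samples suffice, where $\kappa$ is the smallest absolute partial correlation on an edge, with no other assumption. Theorem~\ref{t:lower} rules out the analogous statement for Ising models in terms of distance to other Ising models.

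Bounds for learning discrete fields in total variation, without restrictions on the interactions, appear in \cite{DMR,BCD}. Theorem~\ref{t:upper} is of the same standard kind, and we include a short proof for completeness. The test in Theorem~\ref{t:local} is a variant of the general algorithm of \cite{BMS}; see also \cite{WSN}.

Our proof borrows several tools. Priors with matching moments come from lower bounds for estimating support size \cite{RRSS,VV,WY}. Their closest use to ours is in testing conditional independence given a variable with many values \cite{CDKS}. Circuits were encoded in Markov random fields in \cite{BMV}, to prove computational hardness in the presence of hidden nodes. The representation of higher-order interactions by auxiliary spins is from \cite{Younes,BKM}. Signed combinations of configurations that preserve sufficient statistics are the moves of Diaconis and Sturmfels \cite{DS}. Finally, we use the set system of Nisan and Wigderson \cite{NW}.

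\section{Preliminaries}

A \emph{model} is a strictly positive distribution $P$ on $\{0,1\}^V$, where $|V|=n$. The function $\log P$ is a multilinear polynomial. The graph $G(P)$ joins $u$ and $v$ if some monomial of this polynomial contains both $x_u$ and $x_v$. It is the smallest graph on which $P$ is a Markov random field. In particular, two spins that are not adjacent are independent given all the others.

We call $P$ an \emph{Ising model} if $\log P$ has degree at most two. Its \emph{strength} is the largest absolute value of a non-constant coefficient. On graphs of bounded degree, passing to $\pm1$ spins changes the strength by at most a constant factor. Write $\M$ for the class of all models and $\I$ for the Ising models. Write $\M_d$ and $\I_d$ for the subclasses whose graphs have maximum degree at most $d$.

\begin{definition}
A model $P$ is \emph{$\Delta$-separated in} a class $\Q$ if $\TV(P,Q)\ge\Delta$ for every $Q\in\Q$ whose graph lacks an edge of $G(P)$.
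\end{definition}

Graphs containing $G(P)$ have to be exempt, since arbitrarily weak edges can always be added. Enlarging $\Q$ makes the promise stronger. An \emph{estimator} $\G$ is a possibly randomized map from $k$ independent samples of $P$ to graphs on $V$.

\section{Lower Bound for Separated Models}

\begin{theorem}\label{t:lower}
There is an absolute constant $d$ with the following properties. Let $\mathcal{S}(\Delta)$ be the set of models in $\I_d$ that are $\Delta$-separated in $\I\cup\M_d$.
\begin{enumerate}
\item[(a)] There are absolute constants $\Delta,c>0$ such that if $k\le cn/\log^{18}n$, then for every estimator there is $P\in\mathcal{S}(\Delta)$ for which $\G\ne G(P)$ with probability at least $1/2-o(1)$.
\item[(b)] For fixed $\eta\in(0,1)$ and $k\le n^{1-\eta}$, the conclusion of (a) holds with the same $\Delta$ and with $P$ of strength at most $C(\eta)\log n$.
\item[(c)] For fixed $\eta\in(0,1)$ there are $\Delta_\eta,c_\eta>0$ such that if $k\le n^{1-\eta}$, then for every estimator there is $P\in\mathcal{S}(\Delta_\eta)$ for which $\G$ and $G(P)$ differ in at least $c_\eta n$ edges with probability at least $1/2-o(1)$.
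\end{enumerate}
\end{theorem}

\begin{remark}
The construction allows any number of additional isolated spins. Applying (b) with $\eta=1/2$ to $\lfloor e^{\beta/C(1/2)}\rfloor$ of the spins shows that separated models of strength at most $\beta$ require $e^{\Omega(\beta)}$ samples, for all large $\beta$ and all $n\ge e^{\beta/C(1/2)}$.
\end{remark}

We first describe a hard testing problem, then encode it in an Ising model, and then prove that the model is separated.

\subsection{A Hard Testing Problem}

Fix an integer $r\ge1$, and put $L_0=4r^2$ and $L_1=L_0^2$. We use the convention $1/\infty=0$.

\begin{lemma}\label{l:priors}
There are distributions $\pi_0,\pi_1$ on $\{L_0,\dots,L_1\}\cup\{\infty\}$, with $\pi_0(\infty)=0$ and $\pi_1(\infty)\ge2/3$, under which $1/L$ has the same first $r$ moments.
\end{lemma}

\begin{proof}
Let $h$ be a polynomial of degree at most $r$, and let $\|h\|$ be its supremum norm on $[0,1/L_0]$. Markov's inequality for polynomials gives $\|h'\|\le2r^2L_0\|h\|$. Every point of the interval is within $L_0^{-2}$ of some $1/L$ with $L_0\le L\le L_1$. Hence $\|h\|\le\max_L|h(1/L)|+\|h\|/2$, and so $|h(0)|\le2\max_L|h(1/L)|$.

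By the Hahn--Banach theorem there is a signed measure $\gamma$ on $\{L_0,\dots,L_1\}$ with $\sum_L|\gamma_L|\le2$ and $h(0)=\sum_L\gamma_Lh(1/L)$ for all such $h$. Its total mass is $1$, so its positive part $\gamma^+$ has mass $Z\le3/2$. Take $\pi_0=\gamma^+/Z$ and $\pi_1=(\delta_\infty+\gamma^-)/Z$.
\end{proof}

Let $N,R\ge2$ be powers of two, and let $W=[R]^m\times\{0,1\}^M$. The first $m$ coordinates of a word $w\in W$ are its \emph{keys}. Its last two bits encode its \emph{mode} $g\in\{0,1,2,3\}$, and the other $M-2$ bits are its \emph{data bits}. A \emph{label} is a pair $\omega=(z,w)\in[N]\times W$.

A \emph{table} either declares each cell $z\in[N]$ to be \emph{diffuse} or assigns to it a list of words. It defines a law $\rho$ on labels as follows. Choose $z$ uniformly. If $z$ is diffuse, choose $w$ uniformly from $W$, and otherwise choose a uniform entry of its list.

For $J\in\{0,1\}$, a \emph{random table of type $J$} has independent cells. Each cell draws $L$ from $\pi_J$. It is diffuse if $L=\infty$, and otherwise it receives $L$ independent uniform words. A table of type $J$ is \emph{good} if
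\begin{itemize}
\item each list has a key on which its entries are all distinct;
\item $\rho(g=1)\ge1/5$ and $\rho(g=2)\ge1/5$;
\item no cell is diffuse when $J=0$, and at least half of the cells are diffuse when $J=1$.
\end{itemize}

\begin{lemma}\label{l:test}
A random table of either type is good except with probability at most $N(L_1^2/R)^m+3e^{-\Omega(N)}$. If we draw a random table and then $k$ independent labels from it, the laws of the labels for the two types are within total variation distance $N(k/N)^{r+1}$.
\end{lemma}

\begin{proof}
In a given list each key has a repeated value with probability at most $L_1^2/R$, independently over the keys. The other requirements follow from Hoeffding's inequality.

For the second claim, condition on the sequence of cells visited, which has the same law for both types. Consider a cell visited $j\le r$ times, and partition the visits according to the position chosen in its list. For a diffuse cell use the partition into singletons. Given $L$, a particular partition with $i$ blocks has probability $L(L-1)\cdots(L-i+1)/L^j$. This is a polynomial in $1/L$ of degree less than $r$, and the formula is also correct at $L=\infty$. So the partition has the same law under $\pi_0$ and $\pi_1$. Given the partition, the blocks receive independent uniform words.

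Thus the two conditional laws agree unless some cell is visited more than $r$ times. That event has probability at most $N\binom{k}{r+1}N^{-r-1}$.
\end{proof}

\subsection{Gadgets}

The usual encodings of a circuit contain spins that copy one another. They are not separated, since an edge can be moved from a spin to its copy. The following encoding leaves enough freedom to avoid this.

\begin{lemma}\label{l:gadget}
Let $\phi:\{0,1\}^q\to[0,\infty)$ be a function of spins $x$, called ports. There are finitely many auxiliary spins $y$ and multilinear polynomials $U(x,y)$ and $H(x,y)$ of degree at most two, with $U$ taking values in $\{0,1,2,\dots\}$, that have the following properties. Call $(x,y)$ \emph{valid} if $U(x,y)=0$, and call the quadratic monomials of $U$ and $H$ \emph{edges}.
\begin{enumerate}
\item[(i)] For every $x$, the sum of $e^{H(x,y)}$ over valid $y$ equals $\phi(x)$. No edge joins two ports or belongs to both $U$ and $H$. Every auxiliary spin lies on an edge. If $\phi$ has a zero then so does every port, and otherwise $U=0$.
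\item[(ii)] If $\phi$ is positive at two points that differ in one port, then some $y$ is valid for both.
\item[(iii)] For fixed $x$, each auxiliary spin is either $0$ in all valid $y$ or is the only difference between two valid $y$.
\item[(iv)] Suppose that $\phi$ is positive on the Hamming ball of radius two about $x^0$. For each edge, the spins outside it can be fixed so that all four completions have their ports in this ball, and either exactly three are valid, or all four are valid and the edge belongs to $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each zero $x^*$ of $\phi$ introduce a block of $2q$ \emph{witnesses} $y_{i,j}$, with $i\in[q]$ and $j\in\{1,2\}$. We say that $y_{i,j}$ points to port $i$. Writing $Y$ for the sum of the block, add to $U$ the term
\[
\tfrac12(Y-1)(Y-2)+\sum_{i,j}y_{i,j}\,\one[x_i=x_i^*].
\]
It vanishes exactly when one or two witnesses are on and each of them points to a port where $x$ differs from $x^*$. So the number $\nu(x)$ of valid settings of all the witnesses is positive exactly when $\phi(x)>0$.

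We next realize the function $\log(\phi/\nu)$, extended arbitrarily to the zeros of $\phi$. A \emph{unit} on a set $B$ of at least two ports is an auxiliary spin $y$ that contributes $y(b+\sum_{i\in B}c_ix_i)$ to $H$ and does not appear in $U$. Summing over it adds $\psi(b+\sum c_ix_i)$ to the logarithm of the weight, where $\psi(t)=\log(1+e^t)$. Choose $b$ with $\psi^{(|B|)}(b)\ne0$, and take $(c_i)=(t\epsilon,\epsilon,\dots,\epsilon)$ with $\epsilon$ small. The coefficient of $\prod_{i\in B}x_i$ in the added function is an iterated difference of $\psi$. It is continuous in $t$, vanishes at $t=0$, and has opposite signs at $t=\pm1$. Finitely many units with nonzero couplings therefore produce any prescribed coefficient. Treat the sets $B$ in order of decreasing size, and add the remaining affine function directly to $H$. This proves (i).

For (ii), let the two points differ at port $i$. Neither equals $x^*$, so they both differ from $x^*$ at some port other than $i$. In each block turn on a single witness pointing to such a port.

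For (iii), units can always be flipped. If a witness $y_{i,j}$ is on in a valid setting, then its block is also valid with only $y_{i,3-j}$ on, and with exactly these two on.

For (iv), consider first an edge between two witnesses in the block of $x^*$. Change at most two ports of $x^0$ so that both witnesses point to disagreements with $x^*$. Turn off the rest of this block and set the other blocks validly. Then only the completion $00$ is invalid. For an edge at port $i$, keep the other ports as in $x^0$ and use the setting from the proof of (ii). If the other endpoint is a witness, the only invalid completion has the witness on and $x_i=x_i^*$. If it is a unit, all four completions are valid.
\end{proof}

\subsection{The Models}

Let $D\ge2$. Fix sets $A_1,\dots,A_\ell$ of data bits, each of size $2D$, any two of which share at most $D-1$ bits. On a first reading one may take $\ell=1$ and $D=2$. Split each $A_e$ into a left half and a right half, and let $\alpha_e,\alpha_e'\in\{0,1\}$ be the parities of the two halves. Put
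\[
T(w)=\one[g=0]\sum_{e=1}^{\ell}\alpha_e\alpha_e'.
\]
A \emph{feature} is a function of the label of the form
\[
f(\omega)=\one[z=z_0,\ w_j=\sigma,\ w_i=\tau],
\]
where $j$ is a key and $i$ is any coordinate. There is one feature for each tuple $(z_0,j,\sigma,i,\tau)$. At every label exactly $F=m(m+M)$ features equal $1$.

Take a Boolean circuit with gates of fan-in at most two whose inputs are the bits of the label. It has a decoder for $z$ and for each coordinate of $w$, two AND gates for each feature, and a private chain of XOR gates for each $\alpha_e$ and each $\alpha_e'$. Identity gates are used for fan-out, so that each wire is read at most twice, counting the uses listed below. The outputs of the XOR gates are not copied.

Represent each wire by five spins. The \emph{value} of the wire is their majority, so each value has $16$ representations. Add two spins $p_f,p_f'$ for each feature $f$, and two \emph{terminals} $s_e,s_e'$ for each $e$. Consider the following factors.
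\begin{enumerate}
\item[(F1)] For each gate, $1/16$ times the indicator that its output has the correct value.
\item[(F2)] For each feature, the two factors $\one[f\le p_f]$ and $\one[f\le p_f']$.
\item[(F3)] For each $e$, the conditional probability of $s_e$ given $(g,\alpha_e)$, and as a second factor that of $s_e'$ given $(g,\alpha_e')$. These are defined as follows. If $g=0$ then $s_e=\alpha_e$ and $s_e'=\alpha_e'$. If $g=1$ then $s_e$ is uniform and $s_e'=0$. If $g=2$ then $s_e=0$ and $s_e'$ is uniform. If $g=3$ then both are $0$.
\item[(F4)] For each $e$, the factor $\exp(-\one[g=0]\alpha_e\alpha_e')$.
\end{enumerate}
Regard each factor as a function of spins, and replace it by the gadget of Lemma~\ref{l:gadget}, with its own auxiliary spins. There are boundedly many kinds of gadget, and each spin belongs to at most three gadgets. So the graph formed by the gadget edges, the pairs $p_fp_f'$ and the pairs $s_es_e'$ has maximum degree at most an absolute constant $d$, which we take to be odd.

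We now raise every degree to exactly $d$. A \emph{tail} is the graph on $d+2$ vertices whose complement consists of a path on three vertices and a perfect matching of the rest. One of its vertices has degree $d-1$ and the others have degree $d$. To each spin attach as many tails as necessary, each by a single edge to this vertex. Let $E_{\rm tail}$ be the set of edges added in this step. The total number of spins is now
\begin{equation}\label{e:size}
n_0=O\big(NmR(mR+M)+D\ell\big).
\end{equation}
We will have $n_0\le n$, and we add $n-n_0$ isolated spins.

For $J\in\{0,1\}$, $\Lambda>0$ and negative numbers $\theta_f$, let $P$ be the Ising model proportional to $e^{\Ham}$, where
\[
\Ham=\sum_{\text{gadgets}}(H-\Lambda U)+\sum_{uv\in E_{\rm tail}}(2x_u-1)(2x_v-1)+\sum_f\theta_f\,p_fp_f'+J\sum_es_es_e'.
\]
Its graph depends only on $J$, and we call it $G_J$. The graph $G_1$ consists of $G_0$ and the $\ell$ edges $s_es_e'$.

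The label of a configuration is read from its input wires. Call a configuration \emph{ideal} if every gadget is valid and $p_fp_f'=f$ for every feature. In an ideal configuration $\sum_es_es_e'=T(w)$, so the last two sums in $\Ham$ depend only on the label. The other terms that do not vanish have bounded coefficients. This has two consequences.
\begin{enumerate}
\item[(I1)] The law $\kappa(\cdot\mid\omega)$ of a sample conditioned to be ideal with label $\omega$ does not depend on $\theta$, $J$ or $\Lambda$.
\item[(I2)] If two ideal configurations with the same label differ in $j$ spins, their weights are within a factor $e^{O(j)}$.
\end{enumerate}
One samples from $\kappa(\cdot\mid\omega)$ in stages, making independent choices within each stage. First represent the value of each wire uniformly. Then choose $(p_f,p_f')$ uniformly from $\{00,01,10\}$ if $f=0$, set it to $11$ if $f=1$, and choose the terminals by (F3). Then choose the auxiliary spins of each gadget given its ports. Finally choose each tail given the spin it is attached to, and choose the isolated spins. Here we use that, by symmetry, the total weight of a tail does not depend on the spin it is attached to.

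\begin{lemma}\label{l:realize}
Let $K=\ell+\log|W|+4\log n$. For a good table of type $J$ with label law $\rho$, put $P^0=\sum_\omega\rho(\omega)\kappa(\cdot\mid\omega)$. One can choose $\theta$ and $\Lambda$ so that $P$ has strength $O(KF)$, the law $P^0$ is proportional to $e^{\Ham}$ on its support, and $\TV(P,P^0)=O(n^{-3})$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the number of features. By Lemma~\ref{l:gadget}(i), the ideal configurations with label $\omega$ have total weight
\begin{equation}\label{e:weight}
C_0\,3^{\Phi-F}\exp\Big(\sum_f\theta_ff(\omega)-(1-J)T(w)\Big),
\end{equation}
where $C_0$ accounts for the input wires, the tails and the isolated spins.

Start with $\theta_f=-2K$ for all $f$. For a diffuse cell $z$, which occurs only when $J=1$, subtract $\log|W|$ from the parameters of the features $(z,1,\sigma,1,\sigma)$. For a cell $z$ with a list of length $L$, choose a key $j$ on which the entries are distinct. For each entry $w$, add $(1-J)T(w)-\log L$ to the parameter of $(z,j,w_j,j,w_j)$. Declare $(z,j,\sigma,i,\tau)$ \emph{forbidden} if no entry has $w_j=\sigma$ and $w_i=\tau$, and set its parameter to $-4K$. Since $L\le R$, all the parameters lie in $[-4K,-K]$. Put $\Lambda=5KF$.

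The labels at which no forbidden feature equals $1$ are exactly those in the support of $\rho$. For these labels \eqref{e:weight} equals $Z\rho(\omega)$, where $Z=C_03^{\Phi-F}Ne^{-2KF}$. So $e^{\Ham}=ZP^0$ on the support of $P^0$. It remains to show that all other configurations have total weight $O(n^{-3})Z$.

The ideal configurations with other labels weigh at most $|W|e^{\ell-2K}Z\le e^{-K}Z$. Allowing $p_f=p_f'=1$ when $f=0$ multiplies the weight of each label by at most $(1+e^{-K})^{\Phi}=1+O(n^{-3})$.

Now consider the configurations whose set of invalid gadgets is a given set of size $j\ge1$. Summing over its auxiliary spins, each invalid gadget contributes $O(e^{-\Lambda})$ and each valid gadget contributes its factor. Bound the factors (F2) and (F4) by $1$, and bound the weight of the edges $s_es_e'$ by $e^{\ell}$. Each pair $p_f,p_f'$ then sums to at most $3+e^{-K}$. Sum over the terminals, and then over the outputs of the gates in reverse topological order. Each such sum is $1$ for a valid gadget and $O(e^{-\Lambda})$ for an invalid one. Adding over all nonempty sets of gadgets and dividing by $Z$, we obtain at most
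\[
2|W|e^{\ell}\,3^Fe^{2KF}\Big(\big(1+O(e^{-\Lambda})\big)^n-1\Big)=O(ne^{-K})=O(n^{-3}).\qedhere
\]
\end{proof}

\subsection{Separation of the Models}

Fix a good table and its law $P^0$. Let $Q$ be a model, $S$ a set of spins and $c>0$. Call a configuration $x$ \emph{$(S,c)$-spoiled} if
\[
\sum_{x':\ x'=x\text{ outside }S}|P^0(x')-Q(x')|\ge cP^0(x).
\]
Summing over the spoiled configurations gives
\begin{equation}\label{e:spoiled}
2\TV(P^0,Q)\ge c\,2^{-|S|}\,P^0\big(x\text{ is $(S,c)$-spoiled}\big).
\end{equation}

The edges of $G_0$ can be seen locally.

\begin{lemma}\label{l:visible}
If the graph of $Q\in\M$ lacks an edge $uv$ of $G_0$, then $\TV(P^0,Q)$ is at least an absolute positive constant.
\end{lemma}

\begin{proof}
Fixing all spins except $u$ and $v$ turns a distribution into a $2\times2$ matrix. For $Q$ this matrix has rank one. We will find a set $S$ of bounded size containing $u$ and $v$, and an event of $P^0$-probability at least $1/5$, with the following property. On this event, $x$ can be changed within $S$ so that, of the four completions at $u,v$, either exactly three are ideal, or all four are ideal and $uv$ is a tail edge or an edge of some $H$. The ideal completions will have the same label as $x$.

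In both cases the matrix of $P^0$ has rank two. Up to scale it belongs to a fixed finite list, so its $\ell_1$ distance from the matrices of rank one is at least a constant times its total mass. By (I2) that mass is at least a constant times $P^0(x)$. So $x$ is spoiled, and \eqref{e:spoiled} proves the lemma.

Suppose first that $uv$ is an edge of a gadget. For (F1) and (F4) the event is the whole space. For (F2) it is $\{f=0\}$, which has probability at least $1-1/N$. For the two factors (F3) it is $\{g=1\}$ and $\{g=2\}$ respectively. Make the five spins of each wire of the gadget unanimous, keeping their values. In case (F2), also set $p_f=p_f'=0$.

Changing any two ports of the gadget now preserves the values of all wires and all products $p_fp_f'$, and keeps every factor positive. Apply Lemma~\ref{l:gadget}(iv). Then reset the auxiliary spins of the other affected gadgets so that they are valid. If $u$ or $v$ is a port, Lemma~\ref{l:gadget}(ii) makes them valid for both of its values. Only a bounded set of spins, determined by $uv$, has been touched.

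For an edge $p_fp_f'$ use the event $\{f=0\}$, and apply Lemma~\ref{l:gadget}(ii) to its two gadgets. Exactly the completions $00$, $01$ and $10$ are then ideal.

For an edge inside a tail no change is needed. Finally, suppose that $uv$ attaches a tail to the spin $u$. Then $u$ lies on a gadget edge. Among the three or four ideal completions found for that edge, two differ only at $u$. Both remain ideal for either value of $v$.
\end{proof}

The edges $s_es_e'$ cannot be treated in this way, because under $P^0$ at least one of the two terminals is always determined by the other spins. We compare configurations with different labels instead.

\begin{lemma}\label{l:hidden}
Let the table have type $1$. If the graph of $Q\in\I\cup\M_d$ lacks an edge $s_es_e'$, then $\TV(P^0,Q)\ge c(D)>0$.
\end{lemma}

\begin{proof}
The \emph{left gadgets} are the gates of the chain for $\alpha_e$ and the factor (F3) for $s_e$. The \emph{left spins} are their auxiliary spins, the spins of the wires output by that chain, and $s_e$. Define the right gadgets and spins in the same way. The \emph{spare spins} are the auxiliary spins of the factor (F4) for $e$, together with the tails attached to these or to left or right spins. Since (F4) has no zeros, changing spare spins keeps a configuration ideal. Let $S$ consist of the left, right and spare spins, so that $|S|=O(D)$.

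\medskip\noindent\emph{A coupling.}
Choose a uniform diffuse cell $z$, set $g=0$, and choose the other coordinates of $w$ outside $A_e$ uniformly. Make all the random choices in the description of $\kappa$ in advance, for every case that could arise. For example, draw a representation of each of the two values of each wire, and draw auxiliary spins for each possible setting of the ports of each gadget. We obtain a configuration $X(a)$ for each assignment $a$ to the bits in $A_e$. For uniform $a$, the law of $X(a)$ is $P^0$ conditioned on the event that $z$ is diffuse and $g=0$. This event has probability at least $1/8$.

Fix all the choices except $a$. Apart from the left and right gadgets and the factor (F4) for $e$, each gadget involves either at most one data bit or only data bits from a single set $A_{e'}$ with $e'\ne e$. Therefore each spin outside $S$ is a function of at most $D-1$ bits of $a$. The same holds jointly for the spins of any one of these other gadgets, and for any one tail outside $S$.

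Let $\Xi$ be the set of assignments $\xi$ to the left half of $a$ and to the left spins that make the left gadgets valid, their remaining ports being as in $X(a)$. These ports do not depend on the right half of $a$. Define $\Xi'$ in the same way on the right. A pair $(\xi,\xi')$ specifies some $a$. Let $X(\xi,\xi')$ agree with $X(a)$ outside $S$, take its left and right spins from $\xi$ and $\xi'$, and have all spare spins equal to $0$. This configuration is ideal and has the same label as $X(a)$, so it lies in the support of $P^0$.

\medskip\noindent\emph{A signed measure.}
We claim that each left spin $v\ne s_e$ is either zero throughout $\Xi$ or is the only difference between two elements of $\Xi$. For auxiliary spins this is Lemma~\ref{l:gadget}(iii). For a spin of a wire, make the wire unanimous and apply Lemma~\ref{l:gadget}(ii) to the left gadgets containing it.

For each value $a_L$ of the left half, put mass $(-1)^{|a_L|}$ on one element of $\Xi$ that extends it. For each left spin $v\ne s_e$ whose integral is nonzero, cancel this integral by adding a multiple of the difference of two point masses supplied by the claim. This changes neither the marginal on $a_L$ nor the integral of any other left spin. The result is a signed measure $\lambda$ on $\Xi$ with $\|\lambda\|_1\le2^D(1+2|S|)$ such that
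\begin{itemize}
\item its marginal on $a_L$ is $(-1)^{|a_L|}$;
\item every left spin other than $s_e$ has integral zero;
\item $s_e$, which equals the parity of $a_L$, has integral $-2^{D-1}$.
\end{itemize}
Construct $\lambda'$ on $\Xi'$ in the same way. For a function $h$ of the configuration put
\[
\mathcal{L}(h)=\sum_{\xi,\xi'}\lambda(\xi)\lambda'(\xi')\,h\big(X(\xi,\xi')\big).
\]

Then $\mathcal{L}(s_es_e')=4^{D-1}$, and $\mathcal{L}$ vanishes on every other multilinear monomial of degree at most two. To check this, note first that monomials containing a spare spin are zero. For the product of a left spin and a right spin the sum factors, and one factor is zero unless the spins are $s_e$ and $s_e'$. A monomial with a left spin and no right spin depends on $\xi'$ only through at most $D-1$ of the $D$ right bits, so the sum over $\xi'$ vanishes. The symmetric case is the same. Finally, a monomial in spins outside $S$ depends on at most $2D-2$ bits of $a$, so its alternating sum vanishes. Since $P^0$ is proportional to $e^{\Ham}$ on its support and $J=1$, we conclude that
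\begin{equation}\label{e:LP}
\mathcal{L}(\log P^0)=4^{D-1}.
\end{equation}

\medskip\noindent\emph{The competitor.}
If $Q\in\I$, the preceding paragraph gives $\mathcal{L}(\log Q)=0$. We show that the same holds for $Q\in\M_d$. By Lemma~\ref{l:visible} we may assume that $G(Q)$ contains $G_0$. In $G_0$ the terminals have degree $d-1$, and all other spins have degree $d$ or are isolated. Distinct terminals are not adjacent and have no common neighbor. So an additional edge at a terminal lies in no triangle of $G(Q)$.

It follows that every clique of $G(Q)$ with at least three vertices lies in one gadget, in one tail, or among the isolated spins. The gadgets (F4) are bipartite and contain no such clique. A function of such a clique therefore depends only on $\xi$, only on $\xi'$, or only on at most $D-1$ bits of $a$. In each case $\mathcal{L}$ annihilates it. Thus $\mathcal{L}(\log Q)=0$ here too.

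Comparing with \eqref{e:LP}, we find a pair $(\xi,\xi')$ for which $|\log(Q/P^0)|$ at $X(\xi,\xi')$ is at least $4^{D-1}/(\|\lambda\|_1\|\lambda'\|_1)$. By (I2), the corresponding $X(a)$ is $(S,c)$-spoiled for a constant $c>0$ depending only on $D$. Such an $a$ exists for every outcome of the coupling. So the spoiled configurations have $P^0$-probability at least $4^{-D}/8$, and \eqref{e:spoiled} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

For large $n$, Lemmas~\ref{l:realize}--\ref{l:hidden} associate to every good table of type $J$ a model in $\mathcal{S}(\Delta)$ with graph $G_J$, where $\Delta>0$ depends only on $D$. Suppose that the parameters satisfy
\begin{equation}\label{e:parameters}
n_0\le n,\qquad N\to\infty,\qquad N(L_1^2/R)^m\to0,\qquad N(k/N)^{r+1}\to0.
\end{equation}
Choose $J$ uniformly, draw a random table of type $J$ conditioned to be good, and take $k$ samples from its model. Since $k\le n$, replacing $P$ by $P^0$ changes the law of the samples by $o(1)$. By (I1), samples of $P^0$ are obtained from samples of $\rho$ through a channel that depends on neither $J$ nor the table. Lemma~\ref{l:test} now shows that the laws of the samples for $J=0$ and $J=1$ are within $o(1)$ in total variation.

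Every rule for guessing $J$ therefore errs with probability at least $1/2-o(1)$. A graph that differs from $G_J$ in fewer than $\ell/2$ edges determines $J$. So for every estimator there is a good table for which $\G$ and $G(P)$ differ in at least $\ell/2$ edges with probability at least $1/2-o(1)$. It remains to choose the parameters.

For (a), take $\ell=1$, $D=2$, $M=6$ and $r=m=\lceil2\log_2n\rceil$. Let $R$ be the least power of two that is at least $2L_1^2$. Then $R=O(\log^8n)$, and \eqref{e:size} gives $n_0=O(N\log^{18}n)$. So we can take $N$ of order $n/\log^{18}n$, and \eqref{e:parameters} holds for $k\le N/2$.

For (b), keep $\ell$, $D$ and $M$. Take $r=\lceil4/\eta\rceil$ and $m=\lceil16/\eta\rceil$, and let $N$ and $R$ be powers of two within a factor two of $n^{1-\eta/2}$ and $n^{\eta/8}$. Then $n_0=O_\eta(n^{1-\eta/4})$, and \eqref{e:parameters} holds for $k\le n^{1-\eta}$. Moreover $K=O_\eta(\log n)$ and $F=O_\eta(1)$, which gives the bound on the strength.

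For (c), keep $r,m,N,R$ from (b). Let $D=\lceil8/\eta\rceil$, and choose a prime $b$ between $n^{1/D}$ and $2n^{1/D}$. Index the data bits by $I\times\mathbb{F}_b$, where $I\subset\mathbb{F}_b$ has size $2D$. Then $M=O_\eta(n^{\eta/8})$. The graphs over $I$ of the polynomials of degree less than $D$ form $b^D\ge n$ sets of size $2D$, any two of which share at most $D-1$ points. Use $\ell=\lfloor c'n/D\rfloor$ of them, where $c'>0$ is an absolute constant small enough that \eqref{e:size} gives $n_0\le n$. Again \eqref{e:parameters} holds, and now $\ell/2\ge c_\eta n$. \qed

\section{Reconstruction under Separation}

We give two upper bounds. Neither restricts the strength of the interactions. They differ in the class within which the model is separated.

\subsection{Separation within the Model Class}

\begin{theorem}\label{t:upper}
Let $\Q$ be $\I_d$ or $\M_d$, and let $k\ge C(d)\Delta^{-2}n\log(n/\Delta)$. There is an estimator that returns $G(P)$ with probability at least $1-2/n$ for every $P\in\Q$ that is $\Delta$-separated in $\Q$.
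\end{theorem}

\begin{proof}
Write $Q^k$ for the likelihood of the data under $Q$. For a graph $G'$ of maximum degree at most $d$, let $L(G')$ be the supremum of $Q^k$ over $Q\in\Q$ with $G(Q)\subseteq G'$. These likelihoods depend on the data only through the sums over the samples of at most $2^dn$ monomials. For each $G'$ and each possible vector of sums, fix in advance a model that attains at least half of the supremum. The resulting list has at most
\[
B=(n+1)^{dn}(k+1)^{2^dn}
\]
members. Accept $G'$ if $L(G')\ge\max_{G''}L(G'')/(2nB)$, and output an accepted graph with the fewest edges.

By Markov's inequality, with probability at least $1-1/n$ every member of the list has $Q^k\le nBP^k$. Then $\max L\le2nBP^k$, and so $G(P)$ is accepted.

If a graph lacking an edge of $G(P)$ is accepted, then some member $Q$ of the list has $\TV(P,Q)\ge\Delta$ and $Q^k\ge P^k/(4nB)$. For a fixed $Q$ at this distance,
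\[
\mathbb{E}\sqrt{Q^k/P^k}=\Big(\sum_x\sqrt{P(x)Q(x)}\Big)^k\le(1-\Delta^2)^{k/2}.
\]
So this happens with probability at most $B\sqrt{4nB}\,e^{-k\Delta^2/2}\le1/n$. Outside these two events every accepted graph contains $G(P)$, and the output is $G(P)$.
\end{proof}

\subsection{Separation from All Distributions}

\begin{theorem}\label{t:local}
Let $k\ge C\Delta^{-2}(8^d+d\log n)$, where $C$ is an absolute constant. There is an estimator that returns $G(P)$ with probability at least $1-1/n$ for every $P\in\M_d$ that is $\Delta$-separated in $\M$. It runs in time $kn^{O(d)}$.
\end{theorem}

\begin{proof}
For $A\subseteq V\setminus\{u,v\}$ put
\[
\dep(u,v\mid A)=\sum_{x_u,x_v,x_A}\Big|P(x_u,x_v,x_A)-\frac{P(x_u,x_A)P(x_v,x_A)}{P(x_A)}\Big|,
\]
with $0/0=0$. Define the score of the pair $u,v$ to be
\[
\max_{|A|\le2d-2}\ \min_{|A'|\le d}\ \dep(u,v\mid A\cup A'),
\]
where both sets avoid $u$ and $v$.

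If $uv$ is not an edge, taking $A'$ to be the neighborhood of $u$ shows that the score is zero. If $uv$ is an edge, let $A$ consist of the other neighbors of $u$ and $v$. By the Markov property, $\dep(u,v\mid A\cup A')=2\TV(P,Q)$ for every $A'$, where
\[
Q(x)=P(x_{V\setminus\{u,v\}})\,P(x_u\mid x_A)\,P(x_v\mid x_A).
\]
The model $Q$ lacks the edge $uv$, so the score is at least $2\Delta$.

Differentiating its defining formula shows that $\dep$ is $4$-Lipschitz in the $\ell_1$ norm of the marginal on which it depends. Each marginal used has at most $3d$ spins. By Hoeffding's inequality applied to all events in these spins, its empirical version has $\ell_1$ error above $\Delta/5$ with probability at most $2^{8^d}e^{-k\Delta^2/50}$. A union bound shows that, with probability at least $1-1/n$, all empirical scores are within $4\Delta/5$ of the true ones. Output the pairs whose empirical score exceeds $\Delta$.
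\end{proof}

\begin{remark}
This proof uses only one competitor $Q$ for each edge. When $P$ is Gaussian, the corresponding $Q$ is again Gaussian, which is why separation among Gaussian fields suffices. When $P$ is an Ising model, $Q$ generally has interactions of higher order and a graph of larger degree. Theorem~\ref{t:lower} shows that leaving such competitors out of the promise can raise the sample complexity from logarithmic to nearly linear.
\end{remark}

\end{document}
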